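# Exact Risk of Masked Ridgeless Regression for General Data and Random Mask Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-norm regression on masked covariates is a solvable model of mask-based pretraining. Dong, Wang and Kluger computed its test risk at a fixed mask ratio, for identity covariance and for one delocalized spike. They left general covariances and random mask ratios (R²MAE) open. We prove a risk formula that covers both, with the optimal error $m^{-1/2}$ for $m$ training rows. It holds on both sides of the interpolation threshold and allows covariance eigenvalues as large as the dimension. It requires neither Gaussian data, concentration of quadratic forms, a linear teacher, nor delocalization. As an application, we prove that R²MAE can beat every fixed ratio, and we find the exact noise threshold for a leading-order gain under a strong spike.

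## 1 Introduction

Hiding part of an input and learning to restore it is a standard way to pretrain language and vision models [2, 3]. Dong, Wang and Kluger [1] showed that much of the observed dependence on the mask ratio already appears in ridgeless linear regression. Their main theorem ([1, Theorem 2 and Corollary 1]) gives the overparametrized test risk for Gaussian data with covariance $I+\delta vv^\top$ in dimension $d$. It requires a fixed ratio, a delocalized spike and signal, and $\delta=o(\sqrt d)$. Two questions remain open there:

- (**Beyond one spike**) What is the risk for a general covariance? Theorem 3 of [1] rewrites it in terms of the random design when the signal is an eigenvector, but gives no limit.
- (**Beyond one ratio**) What is the risk of R²MAE, which draws the ratio uniformly from an interval? Can it beat the best fixed ratio, as simulations in [1] suggest?

We answer both questions.

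1. We prove a deterministic risk formula for general data and random mask ratios, with an optimal error rate (Theorem 1).
2. When correlations are not macroscopic and quadratic forms concentrate, we reduce the formula to scalar equations in the covariance (Theorem 2). This covers every Gaussian spike with $\delta=o(d)$, localized or not. The reduction fails at $\delta=d$, where Theorem 1 still holds (Proposition 1).
3. We determine the optimal fixed, uniform and unrestricted ratio laws for a strong spike, to leading order (Theorem 3).

## 2 Related works

**Solvable models of masking.** Wortsman et al. [4] analyze ridge regression of each coordinate on all the others, with bounded covariance and uncorrupted predictors. Medina Moreira et al. [5] study mask resampling in a one-unit autoencoder on spiked data. Morisset et al. [6] obtain deterministic equivalents for losses averaged over augmentations, including masks. They assume Lipschitz concentration, and their error bound diverges as the ridge vanishes. Risk bounds relating masking to ridge regularization appear in [7, 8]. Exact asymptotics for logistic regression with i.i.d. entries and missing values appear in [9].

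**Deterministic equivalents.** Standard risk and resolvent formulas rest on concentration of quadratic forms [10, 11], possibly within mixture components [12]. Theorem 2 is of this type. Such concentration fails when a latent factor carries a constant share of the variance, because the size of the masking noise then varies between samples. Other departures from Gaussian equivalence are treated in [13, 14]. Theorem 1 therefore keeps the quadratic form inside the expectation. Matrix equations of this shape go back to Girko [15] and Tyler [16].

**Methods.** We use leave-one-out analysis as in [12, 17], the monotonicity argument of Yates [18], the small-ball method [19], and distances to subspaces as in [20]. The main additional steps are a stability estimate at vanishing ridge and a closed equation for the covariance of the estimator.

## 3 Test risk of masked linear models

### 3.1 Linear model with a random mask ratio

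Take $n$ independent copies of $(x,y)\in\mathbb R^d\times\mathbb R$, and put $\Sigma=\mathbb E xx^\top$ and $D=\operatorname{diag}\Sigma$. Each sample independently draws a ratio $p\sim\nu$. Write $q=1-p$. With probability $p$ its target is masked, and the sample then enters the regression with covariate $\xi=x\odot z$, where the $z_j$ are i.i.d. Bernoulli$(q)$. A point mass $\nu$ gives the fixed-ratio model of [1], and a uniform $\nu$ gives their linear R²MAE.

We condition on the number $m$ of retained samples. The rows $(\xi_i,y_i)$ are then i.i.d., with ratio law $p\,\nu(dp)/\mathbb E_\nu p$. Below, $\mathbb E$ refers to retained rows and $\mathbb E_\nu$ to $\nu$. With design $\tilde X$, labels $\tilde y$ and a target vector $\beta$, set

$$\hat\beta=\tilde X^+\tilde y,\qquad R=\|\hat\beta-\beta\|_\Sigma^2,\qquad R_{\tilde X}=\mathbb E[R\mid\tilde X],$$

where $\|u\|_\Sigma^2=u^\top\Sigma u$. The risk studied in [1] is $R_{\tilde X}$.

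**Assumption 1 (Scaling and moments).** For a constant $\tau>0$, the law $\nu$ is supported in $[\tau,1-\tau]$, and

$$|m/d-1|\ge\tau,\qquad \min_j\Sigma_{jj}\ge\tau,\qquad \operatorname{Tr}\Sigma\le d/\tau.$$

There are constants $K_k$ and a scale $Y>0$ such that, for all $u$ and $k\ge2$,

$$\|u^\top x\|_{L^k}\le K_k\|u\|_\Sigma,\qquad \|y\|_{L^k}\le K_kY,\qquad \|\beta\|_\Sigma\le Y.$$

**Assumption 2 (Non-sparse samples).** Let $s_\epsilon(x)$ be the $\lceil\epsilon d\rceil$-th smallest of the $|x_j|$. For all $\epsilon\in(0,1)$, $k\ge2$ and $t>0$,

$$\mathbb P(s_\epsilon(x)\le t)\le K_{\epsilon,k}(t^k+d^{-k}).$$

Assumption 2 holds for all $\pm1$ data, even with singular $\Sigma$. It also holds if $x$ is any vector plus independent noise whose coordinates are independent with densities at most $L$. Indeed, a union bound then gives $(2eLt/\epsilon)^{\lceil\epsilon d\rceil}$. In particular, every centered Gaussian with $\Sigma\succeq\tau I$ and $\operatorname{Tr}\Sigma\le d/\tau$ is allowed.

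The constants $c,C,m_0$ depend only on $\tau$ and the constants $K$ in the hypotheses. The constant $C_k$ may also depend on $k$.

### 3.2 General data model

Put $\lambda=d/m^2$. This small floor keeps the expectations below finite, and the estimator itself remains ridgeless. Consider the equations

$$
\begin{aligned}
G^{-1}&=I+m\,\mathbb E\frac{\xi\xi^\top}{\omega},\qquad \omega=\lambda+\xi^\top G\xi,\qquad \bar\beta=mG\,\mathbb E\frac{\xi y}{\omega},\\
V&=mG\,\mathbb E\Big[\frac{(y-\xi^\top\bar\beta)^2+\xi^\top V\xi}{\omega^2}\,\xi\xi^\top\Big]G,
\end{aligned}\tag{1}
$$

and the predicted risk

$$\bar R=\|\bar\beta-\beta\|_\Sigma^2+\operatorname{Tr}(\Sigma V).\tag{2}$$

Let $s_{\min}$ be the $\min(m,d)$-th largest singular value of $\tilde X$, and let $\Omega=\{s_{\min}^2\ge\lambda\}$.

**Theorem 1 (General data model).** *Let Assumptions 1 and 2 hold and let $m\ge m_0$. Then (1) has a unique solution with $G\succ0$ and $V$ symmetric. For every $k\ge2$,*

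$$\mathbb P(\Omega^c)\le C_km^{-k},\qquad \|(R-\bar R)\mathbf 1_\Omega\|_{L^k}\le C_kY^2m^{-1/2}.\tag{3}$$

*The same bound holds with $R_{\tilde X}$ in place of $R$.*

The proof is in Appendix B.2. By Markov's inequality, for each $\epsilon>0$ the error is at most $Y^2m^{-1/2+\epsilon}$ with overwhelming probability. Some exceptional event is necessary: $\tilde X$ can have a single nonzero entry, so $\mathbb ER=\infty$ for noisy Gaussian data.

The proof allows $y$ to depend on the mask. Applying the theorem to the label $\mathbb E[y\mid\xi]$ therefore also gives the conditional bias of [1], and the conditional variance follows by subtraction.

### 3.3 General covariance model

Let $S_p=q^2\Sigma+pqD$ be the second moment matrix of $\xi$ given $p$. Let $\chi$ be the operator norm of the matrix of squared correlations $\Sigma_{jk}^2/(\Sigma_{jj}\Sigma_{kk})$. Bounding this norm by row sums gives $1\le\chi\le\|D^{-1/2}\Sigma D^{-1/2}\|$.

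Put $\ell=1$ if $m<d$ and $\ell=0$ if $m>d$, and consider

$$
\begin{aligned}
G^{-1}&=\ell I+m\,\mathbb E\frac{S_p}{\omega_p},\qquad \omega_p=1-\ell+\operatorname{Tr}(S_pG),\qquad \bar\beta=m\,\mathbb E\Big[\frac q{\omega_p}\Big]G\Sigma\beta,\\
V&=mG\,\mathbb E\Big[\frac{\mathcal E_p+\operatorname{Tr}(S_pV)}{\omega_p^2}S_p\Big]G,\qquad \mathcal E_p=\sigma^2+\|\beta-q\bar\beta\|_\Sigma^2+pq\|\bar\beta\|_D^2.
\end{aligned}\tag{4}
$$

Each $S_p$ is a combination of $\Sigma$ and $D$. Hence (4) amounts to two scalar equations for $G$ and a $2\times2$ linear system for $V$.

**Theorem 2 (General covariance model).** *Let Assumptions 1 and 2 hold. Suppose that $y-x^\top\beta$ is independent of $x$, with mean zero and variance $\sigma^2$. Suppose also that*

$$\operatorname{Var}(x^\top Nx)\le K\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2\quad\text{for all symmetric }N,$$

*as holds for centered Gaussian $x$. If $\chi\le cm$, then (4) has a unique solution with $G\succ0$ and $V$ symmetric. With this solution in (2), the bounds of Theorem 1 hold with error $C_kY^2\sqrt{\chi/m}$.*

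**Fixed ratio.** For a point mass $\nu$, the equations give

$$\bar\beta=q(S_p+\lambda_\star)^{-1}\Sigma\beta,\qquad
\bar R=\|\bar\beta-\beta\|_\Sigma^2+\mathcal E_p\,\frac{\operatorname{Tr}\big(\Sigma S_p(S_p+\lambda_\star)^{-2}\big)}{m-\operatorname{Tr}\big(S_p^2(S_p+\lambda_\star)^{-2}\big)}.\tag{5}$$

Here $\lambda_\star=0$ if $m>d$, and otherwise $\lambda_\star$ solves $\operatorname{Tr}(S_p(S_p+\lambda_\star)^{-1})=m$. For $\Sigma=I$, this recovers both branches of [1, Theorem 1].

**Relation with the spiked theorem.** For $\Sigma=I+\delta vv^\top$ with $\|v\|=1$, we have $\chi\le1+\min(\delta,\delta^2\|v\|_4^4)$. Theorem 2 of [1] assumes that $\|v\|_4^4$ and $\|\beta\|_4^4/\|\beta\|^4$ are $O(d^{-\alpha})$, and that $\delta=O(d^{(\alpha-3\epsilon)/2})$. Its error is $O(d^{-\epsilon})\|\beta\|^2$.

Those hypotheses force $\alpha\le1$ and $\chi=O(1)$. At a fixed value of $\sigma/\|\beta\|$, our error is then $O((1+\delta)d^{-1/2})\|\beta\|^2$, which is smaller. Theorem 2 also applies to all $v$, all $\beta$ and all $\delta=o(d)$ when $m\asymp d$.

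### 3.4 Sharpness

**Proposition 1.** *Let $x\sim N(0,\Sigma)$ and $y\sim N(0,1)$ be independent, let $\beta=0$, fix $p\in(0,1)$, and let $m/d\to\phi\in(0,1)$.*

*(a) If $\Sigma=I$, there is $c>0$ such that $\liminf\mathbb P(|R-a_m|\ge cm^{-1/2})\ge1/2$ for every deterministic sequence $a_m$.*

*(b) If $\Sigma=I+\mathbf 1\mathbf 1^\top$, the risk predicted by (5) tends to $\frac{\phi}{q(1-\phi)}\cdot\frac1{1+p}$. The correct value from Theorem 1 is strictly larger:*

$$\liminf\bar R\ge\frac{\phi}{q(1-\phi)}\,\mathbb E\frac1{1+pg^2},\qquad g\sim N(0,1).$$

Thus the rate for $R$ in (3) is optimal, and the sample-dependent weights in (1) are needed even for Gaussian data.

## 4 R²MAE against fixed mask ratios

### 4.1 A random ratio has the bias of a larger fixed ratio

**Corollary 1.** *In Theorem 2, let $m<d$, and let $\nu$ be non-degenerate with mean $\bar p$. Compare it with fixed ratios at the same $m$.*

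*(a) The vector $\bar\beta$ equals that of a single fixed ratio $p^*>\bar p$.*

*(b) If $\Sigma$ is diagonal and $\mathbb Ey^2>0$, then $\bar R$ is strictly larger than for the fixed ratio $\bar p$.*

A fixed ratio ties the number of rows to the amount of corruption. A random ratio loosens this tie, since it yields the row count of $\bar p$ and the shrinkage of $p^*$. By (b), this can help only if the features are correlated.

### 4.2 R²MAE wins above a sharp noise threshold

Let $x$ be centered Gaussian with $\Sigma=I+\delta vv^\top$, and let $\beta=v=\mathbf 1/\sqrt d$. Let the label noise be Gaussian with variance $\sigma^2>0$, and let $d/n\to\gamma\ge1$. All laws $\nu$ below have compact support in $(0,1)$.

**Theorem 3 (Optimal ratio laws).** *For fixed $\delta$ and $\nu$, the risk converges in probability to*

$$\mathcal R_\delta(\nu)=(1+\delta)(1-\rho)^2+\frac{\mathbb E_\nu\big[\frac pq\big(\sigma^2+(1+\delta)(1-q\rho)^2+pq\rho^2\big)\big]}{\gamma-\mathbb E_\nu p},\qquad \rho=\frac{(1+\delta)\mathbb E_\nu p}{\gamma+\delta\,\mathbb E_\nu[pq]}.\tag{6}$$

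*As $\delta\to\infty$, the quantity $\sqrt{\gamma\delta}\,\inf_\nu\mathcal R_\delta(\nu)$ has the following limits.*

| Laws in the infimum | Limit |
|---|---|
| Fixed ratios | $\sigma^2+\gamma$ |
| Uniform laws (R²MAE), including point masses | $\min\{\sigma^2+\gamma,\ \frac{\sqrt3}2(\sigma^2+\frac32\gamma)\}$ |
| All laws | $\sigma^2+\gamma$ if $\sigma^2\le\gamma$, and $2\sigma\sqrt\gamma$ otherwise |

So R²MAE gains at leading order exactly when $\sigma^2>(\frac12+\sqrt3)\gamma$. In that range, for all large $\delta$, some interval of ratios strictly beats every fixed ratio. Its leading-order gain is at most a factor $2/\sqrt3$. Two-point laws gain as soon as $\sigma^2>\gamma$, by a factor that is unbounded in $\sigma^2/\gamma$.

## 5 Conclusions

Masked ridgeless regression has a deterministic risk formula under moment and non-sparsity conditions. The formula covers the general-covariance and random-ratio cases left open in [1], and it shows that R²MAE can outperform the best fixed ratio.

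**Limitations.** We assume moments of all orders and one mask per sample. We exclude the interpolation threshold and ratios tending to $0$ or $1$ with the dimension. Theorem 3 concerns one spiked family, so it does not account for the particular finite-sample gains tabulated in [1].

## References

[1] M. Dong, L. Wang, Y. Kluger. Understanding and enhancing mask-based pretraining towards universal representations. NeurIPS 2025, arXiv:2509.21650.

[2] J. Devlin et al. BERT: Pre-training of deep bidirectional transformers for language understanding. NAACL 2019.

[3] K. He et al. Masked autoencoders are scalable vision learners. CVPR 2022.

[4] A. Wortsman, F. Gerace, B. Loureiro, Y. M. Lu. A random matrix theory of masked self-supervised regression. arXiv:2601.23208.

[5] J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling: a theory of masked autoencoders. arXiv:2610.01578.

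[6] L. Morisset, A. Durmus, A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290.

[7] C.-H. Lin, C. Kaushik, E. Dyer, V. Muthukumar. The good, the bad and the ugly sides of data augmentation. arXiv:2210.05021.

[8] A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Naive imputation implicitly regularizes high-dimensional linear models. arXiv:2301.13585.

[9] K. Verchand, A. Montanari. High-dimensional logistic regression with missing data. arXiv:2410.01093.

[10] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. Ann. Statist., 2022.

[11] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.

[12] C. Louart, R. Couillet. Concentration of measure and large random matrices with an application to sample covariance matrices. arXiv:1805.08295.

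[13] N. El Karoui. Concentration of measure and spectra of random matrices. Ann. Appl. Probab., 2009.

[14] G. Wen, H. Hu, Y. M. Lu, Z. Fan, T. Misiakiewicz. When does Gaussian equivalence fail and how to fix it. arXiv:2512.03325.

[15] V. Girko. *Theory of Stochastic Canonical Equations.* Kluwer, 2001.

[16] D. Tyler. A distribution-free M-estimator of multivariate scatter. Ann. Statist., 1987.

[17] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields, 2018.

[18] R. Yates. A framework for uplink power control in cellular radio systems. IEEE J. Sel. Areas Commun., 1995.

[19] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015.

[20] T. Tao, V. Vu. Random matrices: universality of ESDs and the circular law. Ann. Probab., 2010.

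[21] D. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford, 2013.

## A Background on concentration

Write $Z=O_*(a)$ if $\|Z\|_{L^k}\le C_ka$ for every $k$. By Hölder's inequality, such bounds multiply. For matrices, $\|\cdot\|$ is the operator norm. We use three standard facts.

**(F1)** Let $f$ be a function of independent variables, and let $f_i$ not depend on the $i$-th one. For $k\ge2$,

$$\|f-\mathbb Ef\|_{L^k}\le C_k\Big(\sum_i\|f-f_i\|_{L^k}^2\Big)^{1/2}.$$

This is Burkholder's inequality [21] for the Doob martingale, whose increments are $(\mathbb E_i-\mathbb E_{i-1})(f-f_i)$.

**(F2)** If $f\ge0$ is a convex 1-Lipschitz function of independent $[0,1]$-valued variables, then $\mathbb P(|f-(\mathbb Ef^2)^{1/2}|\ge t)\le Ce^{-ct^2}$. This is Talagrand's inequality [22].

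**(F3)** Let $\psi(t)=\min(t^2,1)$, let $\mathcal U\subset\mathbb R^d$, and let $\bar\xi=N^{-1}\sum_{i\le N}\pm\xi_i$ with independent uniform signs. With probability at least $1-e^{-2Nt^2}$,

$$\sup_{u\in\mathcal U}\Big(\mathbb E\psi(u^\top\xi)-\frac1N\sum_{i\le N}\psi(u^\top\xi_i)\Big)\le 8\,\mathbb E\sup_{u\in\mathcal U}|u^\top\bar\xi|+t.$$

This combines symmetrization, contraction and bounded differences [22].

We also use the Schur complement formula. For a matrix $X$ with rows $\xi_i$,

$$[(XX^\top+\lambda)^{-1}]_{ii}=\frac1{\lambda+\xi_i^\top P_i\xi_i},\qquad P_i=\lambda\Big(\lambda I+\sum_{j\ne i}\xi_j\xi_j^\top\Big)^{-1}.\tag{7}$$

Here $\xi_i^\top P_i\xi_i$ is at least the squared distance from $\xi_i$ to the span of the other rows.

## B Proofs

By scaling we take $Y=1$ in B.1 and B.2. Throughout, $m$ is large. Put

$$S=\mathbb E\xi\xi^\top,\qquad \Lambda=\begin{cases}d,&m<d,\\ \lambda,&m>d,\end{cases}\qquad H=\Lambda I+mS.$$

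Both $S_p$ and $S$ lie between $\tau^2(\Sigma+D)$ and $\Sigma+D$. In particular, $S\succeq\tau^3I$ and $\operatorname{Tr}S\le Cd$.

### B.1 Technical lemmas

**Lemma 1 (One masked row).** *For fixed $u$, we have $u^\top\xi=O_*(\|u\|_S)$. If $m\le Cd$ and $L$ is a subspace of codimension at least $\epsilon d$, independent of $\xi$, then*

$$\frac d{\lambda+\operatorname{dist}(\xi,L)^2}=O_*(1),\tag{8}$$

*with constants depending on $\epsilon$.*

*Proof.* Write $u^\top\xi=q\,u^\top x+\sum_ju_jx_j(z_j-q)$. By (F1) given $(x,p)$, followed by Minkowski's inequality, the sum has $L^k$ norm at most $C_k\|\sum_ju_j^2x_j^2\|_{L^{k/2}}^{1/2}\le C_k\|u\|_D$. This proves the first claim.

For (8), condition on $(x,p,L)$, put $s=s_{\epsilon/2}(x)$, and suppose $s>0$. The set $J=\{j:|x_j|\ge s\}$ omits fewer than $\epsilon d/2$ indices. Hence $L'=\{(l_j/x_j)_{j\in J}:l\in L\}$ has codimension at least $\epsilon d/2$ in $\mathbb R^J$. Moreover,

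$$\operatorname{dist}(\xi,L)\ge s\operatorname{dist}(z_J,L'),\qquad \mathbb E_z\operatorname{dist}(z_J,L')^2\ge pq\,\epsilon d/2.$$

By (F2), $\operatorname{dist}(\xi,L)^2\ge c\epsilon s^2d$ outside probability $Ce^{-c\epsilon d}$. By Assumption 2, the left side of (8) therefore exceeds $t$ with probability at most $C_k(t^{-k}+d^{-k})$, for every $k$. It is also bounded by $m^2\le Cd^2$. Integrating the tail proves (8). ∎

**Lemma 2 (Lower bound on the design).** *There is $\Theta=O_*(1)$ such that $H\preceq\Theta\big(\Lambda I+\sum_{i\ge2}\xi_i\xi_i^\top\big)$.*

*Proof.* The smallest such $\Theta$ is at most $1+m\|S\|/\Lambda\le Cm^3$. We may therefore ignore events of probability $e^{-cm}$.

We first show that there is $c_0>0$ with the following property. Given $N$ rows and a fixed subspace $\mathcal V$ of dimension at most $c_0N$, with probability at least $1-e^{-c_0N}$,

$$N\|u\|_S^2\le C\Big(\sum_{i\le N}(\xi_i^\top u)^2+d\operatorname{dist}(u,\mathcal V)^2\Big)\quad\text{for all }u.\tag{9}$$

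It suffices to treat $\mathcal U=\{u:\|u\|_S=1,\ \operatorname{dist}(u,\mathcal V)^2\le c_0N/d\}$. On this set, Lemma 1 and the Paley–Zygmund inequality give $\mathbb E\psi(u^\top\xi)\ge c_1$, with $c_1$ independent of $c_0$.

Let $\Pi$ be the $S$-orthogonal projection onto $\mathcal V$, and let $u^\perp$ be the Euclidean component of $u$ orthogonal to $\mathcal V$. Then $u=\Pi u+(I-\Pi)u^\perp$. We have $\|\Pi u\|_S\le1$, $(I-\Pi)^\top S(I-\Pi)\preceq S$ and $\mathbb E\bar\xi\bar\xi^\top=S/N$. Hence

$$\mathbb E\sup_{\mathcal U}|u^\top\bar\xi|\le\sqrt{\dim\mathcal V/N}+\sqrt{c_0N/d}\,\sqrt{\operatorname{Tr}S/N}\le C\sqrt{c_0}.$$

For small $c_0$, (F3) gives $\sum_i(\xi_i^\top u)^2\ge c_1N/2$ on $\mathcal U$. This proves (9).

Now use rows $2,\dots,m$. If $m<d$, apply (9) with $\mathcal V=0$. If $d\le c_0(m-1)$, apply it with $\mathcal V=\mathbb R^d$.

In the remaining case, $(1+\tau)d\le m\le Cd$. Put $\epsilon=c_0\tau/3$, and let $X_1$ consist of the first $\lfloor(1-\epsilon)d\rfloor$ of these rows. By (7) and (8),

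$$\Upsilon:=\operatorname{Tr}(X_1X_1^\top+\lambda)^{-1}=O_*(1).$$

At most $\epsilon d$ eigenvalues of $X_1X_1^\top+\lambda$ lie below $\epsilon d/\Upsilon$. So at most $3\epsilon d$ eigenvalues of $X_1^\top X_1+\lambda$ do. Let $\mathcal V$ be the span of their eigenvectors. Then

$$d\operatorname{dist}(u,\mathcal V)^2\le(\Upsilon/\epsilon)\big(\|X_1u\|^2+\lambda\|u\|^2\big).$$

At least $\tau d$ rows remain, and they are independent of $\mathcal V$. Applying (9) to them gives $\Theta\le C(1+\Upsilon)$. ∎

**Normalized coordinates.** Put $\eta_i=H^{-1/2}\xi_i$, $T=\Lambda H^{-1}$ and $\mu=\lambda/\Lambda$. If $m<d$, then $\mu=m^{-2}$. If $m>d$, then $\mu=1$ and $\|T\|\le Cm^{-2}$. In both cases $\mathbb E\|\eta\|^2\le\min(\operatorname{Tr}S/\Lambda,d/m)\le C$. Lemma 1 and Minkowski's inequality give, for a fixed matrix or row vector $M$,

$$T+m\,\mathbb E\eta\eta^\top=I,\qquad \|\eta\|=O_*(1),\qquad \|M\eta\|=O_*(m^{-1/2}\|M\|_F).\tag{10}$$

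Let $\hat\theta$ minimize $\mu^{-1}\sum_i(y_i-\eta_i^\top\theta)^2+\theta^\top T\theta$, and let $F$ be the minimum. Then $\hat\theta=H^{1/2}\hat\beta_\lambda$, where $\hat\beta_\lambda$ is the ridge estimator with penalty $\lambda$. Put $Q=(T+\mu^{-1}\sum_i\eta_i\eta_i^\top)^{-1}$.

Write $(\eta,y)$ for the first row, and $Q_-,\hat\theta_-$ for the quantities computed without it. Define

$$w=\mu+\eta^\top Q_-\eta,\qquad r=y-\eta^\top\hat\theta_-,\qquad \Delta=\hat\theta-\hat\theta_-,$$

and define $w_i,r_i$ likewise for row $i$. The Sherman–Morrison formula and the normal equations give

$$
\begin{gathered}
Q=Q_- -\frac{Q_-\eta\eta^\top Q_-}w,\qquad \frac{Q\eta}\mu=\frac{Q_-\eta}w,\qquad \Delta=\frac{Q_-\eta\,r}w,\\
y-\eta^\top\hat\theta=\frac{\mu r}w,\qquad T\hat\theta=\sum_i\frac{\eta_ir_i}{w_i},\qquad F=\sum_i\frac{y_ir_i}{w_i}.
\end{gathered}\tag{11}
$$

Finally, put $\bar Q=\mathbb EQ_-$ and $\zeta=\hat\theta_- -\mathbb E\hat\theta_-$. The first row is independent of $(Q_-,\hat\theta_-)$. By conditioning, we may thus use (10) with $M$ depending on the other rows. Likewise, we may use the bound on $Q_- -\bar Q$ below with vectors depending on the first row.

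**Lemma 3 (Leave-one-out estimates).** *The variables $\|Q_-\|$, $1/w$, $r$, $\|\Delta\|$, $F/m$ and $\|\hat\theta_-\|^2/m$ are $O_*(1)$. For fixed unit vectors $u,u'$ and a fixed matrix $M$,*

$$u^\top\Delta=O_*(m^{-1/2}),\qquad u^\top(Q_- -\bar Q)u'=O_*(m^{-1/2}),\qquad \|M\zeta\|=O_*(\|M\|_F).\tag{12}$$

*Proof.* Since $\mu\le1$, Lemma 2 gives $\|Q_-\|\le\Theta$. If $m>d$, then $w\ge1$. If $m<d$, then $w=(\lambda+\xi_1^\top P_1\xi_1)/d$, and (8) applies with $\epsilon=\tau$.

Deleting a row cannot increase $F$, and ridge fitted values have norm at most $\|\tilde y\|$. Lemma 2 therefore gives

$$\|\hat\theta_-\|^2\le\Theta(F+\|\tilde y\|^2).$$

Apply (10), then Hölder's inequality with $\frac2{3k}=\frac1{6k}+\frac1{2k}$. This gives $\|r\|_{L^{3k/2}}\le C_k(1+\|F\|_{L^k}/m)^{1/2}$. The formula for $F$ in (11) now yields

$$\|F\|_{L^k}/m\le C_k(1+\|F\|_{L^k}/m)^{1/2}.$$

The left side is finite because $F\le\|\tilde y\|^2/\mu$, so it is bounded. The bounds on $\hat\theta_-$, $r$, $\|\Delta\|$ and $u^\top\Delta$ follow.

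By (10) and (11), $u^\top(Q-Q_-)u'=O_*(1/m)$. Hence (F1) gives $u^\top(Q-\mathbb EQ)u'=O_*(m^{-1/2})$. Similarly, it gives $u^\top(\hat\theta-\mathbb E\hat\theta)=O_*(1)$. The same increment bounds transfer these estimates to $Q_-$ and $\hat\theta_-$. Minkowski's inequality over the rows of $M$ completes (12). ∎

**Lemma 4 (Masked quadratic forms).** *Under the hypotheses of Theorem 2, for every matrix $N$,*

$$\|\xi^\top N\xi-\operatorname{Tr}(S_pN)\|_{L^2}\le C\sqrt\chi\,\|S^{1/2}NS^{1/2}\|_F.$$

*Proof.* We may take $N$ symmetric. Condition on $p$ and put $e_j=z_j-q$. Then

$$\xi^\top N\xi=q^2x^\top Nx+2q\sum_je_jx_j(Nx)_j+\sum_{j,k}e_je_kx_jx_kN_{jk}.$$

The first term has variance at most $K\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2$. The second has variance at most $4\sum_j\mathbb E[x_j^2(Nx)_j^2]\le C\|D^{1/2}N\Sigma^{1/2}\|_F^2$.

Given $x$, the third term has variance at most $2\sum_{j,k}x_j^2x_k^2N_{jk}^2$, whose mean is at most $C\|D^{1/2}ND^{1/2}\|_F^2$. Its conditional mean is $pq\,x^\top\operatorname{diag}(N)x$, which has variance at most

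$$K\sum_{j,k}N_{jj}N_{kk}\Sigma_{jk}^2\le K\chi\|D^{1/2}ND^{1/2}\|_F^2.$$

The claim follows from $\Sigma,D\preceq\tau^{-2}S$. ∎

### B.2 Proof of Theorems 1 and 2

We treat the two theorems together, using the following notation.

| | $U$ | $(\mu_0,T_0)$ | $h$ |
|---|---|---|---|
| Theorem 1 | $\eta\eta^\top$ | $(\mu,T)$ | $m^{-1/2}$ |
| Theorem 2, $m<d$ | $\mathbb E[\eta\eta^\top\mid p]$ | $(0,T)$ | $\sqrt{\chi/m}$ |
| Theorem 2, $m>d$ | $\mathbb E[\eta\eta^\top\mid p]$ | $(1,0)$ | $\sqrt{\chi/m}$ |

In every case $h\ge m^{-1/2}$, and the choice of $m_0$ or $c$ makes $h$ as small as needed. Also, $|\mu-\mu_0|+\|T-T_0\|\le Cm^{-2}$, and $\mathbb E[\eta\eta^\top f(U)]=\mathbb E[Uf(U)]$ for scalar $f$. The matrix $\mathbb E\eta\eta^\top$ has norm at most $1/m$ and bounded trace, so Lemma 4 gives

$$\|\eta^\top M\eta-\operatorname{Tr}(UM)\|_{L^2}\le Ch\min(\|M\|,\,m^{-1/2}\|M\|_F).\tag{13}$$

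For Theorem 1, the left side is zero.

Put $\bar\theta=H^{1/2}\bar\beta$, multiply $G$ and $V$ on both sides by $H^{1/2}$, and rescale $G$ and $\omega$ by a common factor. Keeping the same letters, both (1) and (4) become

$$G^{-1}=T_0+m\,\mathbb E\frac U\omega,\quad \omega=\mu_0+\operatorname{Tr}(UG),\quad \bar\theta=mG\,\mathbb E\frac{\eta y}\omega,\quad V=G\big(\mathcal B+\mathcal K(V)\big)G,\tag{14}$$

where

$$\mathcal B=m\,\mathbb E\frac{U(y-\eta^\top\bar\theta)^2}{\omega^2},\qquad \mathcal K(V)=m\,\mathbb E\frac{U\operatorname{Tr}(UV)}{\omega^2}.$$

**Step 1: an approximate solution.** Let $\bar\omega=\mu_0+\operatorname{Tr}(U\bar Q)$. We claim that $1/\bar\omega=O_*(1)$. This is clear if $m>d$. For Theorem 1, it follows from $\bar\omega=\mathbb E[w\mid\eta]$ and Jensen's inequality. In the remaining case, $S_p\succeq\tau^2S$ gives $\bar\omega\ge\tau^2(\mathbb Ew-\mu)\ge c$.

By (12) and (13), $\|w-\bar\omega\|_{L^2}\le Ch$. Hence, for $j=1,2$,

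$$\big|\mathbb E[Z(w^{-j}-\bar\omega^{-j})]\big|\le Cah\qquad\text{whenever }Z=O_*(a).\tag{15}$$

Take expectations in $I=QT+\mu^{-1}\sum_iQ\eta_i\eta_i^\top$. By (11), for unit vectors $u,u'$,

$$u^\top u'=u^\top(\mathbb EQ)Tu'+m\,\mathbb E\frac{(u^\top Q_-\eta)(\eta^\top u')}w.$$

The numerator is $O_*(1/m)$, and $\|\mathbb EQ-\bar Q\|\le C/m$. So (15) and independence give

$$\|I-\bar Q\bar A\|\le Ch,\qquad \bar A=T_0+m\,\mathbb E[U/\bar\omega].$$

By (10), $\|\bar A\|\le C$. It follows that $cI\preceq\bar Q\preceq CI$ and $\|\Psi(\bar Q)\|\le Ch$, where

$$\Psi(M)=T_0+m\,\mathbb E\frac U{\mu_0+\operatorname{Tr}(UM)}-M^{-1}.$$

**Step 2: stability.** For $0\prec M\preceq CI$, we claim that

$$\mathcal J(M):=\frac{T_0}2+m\,\mathbb E\Big[U\,\frac{\mu_0+\frac12\operatorname{Tr}(UMT_0M)}{(\mu_0+\operatorname{Tr}(UM))^2}\Big]\succeq cI.\tag{16}$$

The scalar fraction is at least $1/\Xi$, where $\Xi$ is a function of $U$ with $\mathbb E\Xi\le C$. If $m>d$, then $\mu_0=1$ and we take $\Xi=(1+C\operatorname{Tr}U)^2$. If $m<d$, then $T_0=T$, and Cauchy–Schwarz gives

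$$(\mu_0+\operatorname{Tr}(UM))^2\le\big(\mu_0+\operatorname{Tr}(UMTM)\big)\big(\mu_0+\operatorname{Tr}(UT^{-1})\big).$$

We then take $\Xi=2(\mu_0+\operatorname{Tr}(UT^{-1}))$, noting that $\mathbb E\operatorname{Tr}(UT^{-1})=\operatorname{Tr}S/d$.

In both cases, Cauchy–Schwarz and the equivalence of moments in Lemma 1 give

$$\mathbb E\frac{(u^\top\eta)^2}\Xi\ge\frac{(\mathbb E|u^\top\eta|)^2}{\mathbb E\Xi}\ge c\,\mathbb E(u^\top\eta)^2.$$

Thus $\mathcal J(M)\succeq T_0/2+c(I-T)$, which proves (16).

Put $W=\bar Q-\frac12\bar QT_0\bar Q$. Since $\pm W\preceq C\bar Q$, we have $|\operatorname{Tr}(UW)|\le C\bar\omega$. Expanding both reciprocals in $\Psi$ gives, in operator norm and for small $|t|$,

$$\Psi(\bar Q+tW)=(1-t)\Psi(\bar Q)+t\mathcal J(\bar Q)+O(t^2).$$

For a large constant $C'$, the matrices $M_\pm=\bar Q\pm C'hW$ therefore satisfy $\Psi(M_-)\preceq0\preceq\Psi(M_+)$.

The map $\Phi(M)=(\Psi(M)+M^{-1})^{-1}$ is increasing on positive definite matrices. It satisfies $\Phi(sM)\prec s\Phi(M)$ for $s>1$, because either $T_0\succ0$, or $\mu_0>0$ and $\mathbb EU\succ0$. This gives a comparison principle:

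$$M\preceq\Phi(M)\ \text{ and }\ \Phi(N)\preceq N\quad\Longrightarrow\quad M\preceq N.$$

Indeed, if the least $s$ with $M\preceq sN$ exceeded $1$, then $M\preceq\Phi(sN)\prec sN$ would contradict its minimality.

It follows that $\Phi$ has at most one fixed point and that $M_-\preceq M_+$. The iterates of $M_-$ increase to a fixed point $G\preceq M_+$. Consequently,

$$\|G-\bar Q\|\le Ch,\qquad cI\preceq G\preceq CI,\qquad |\omega/\bar\omega-1|\le Ch.\tag{17}$$

In particular, (15) holds with $\omega$ in place of $\bar\omega$.

Next consider the order-preserving linear map $\mathcal L(M)=G\mathcal K(M)G$ on symmetric matrices. The matrix $W_G=G-\frac12GT_0G$ lies between $G/2$ and $G$. By (14) and (16),

$$W_G-\mathcal L(W_G)=G\mathcal J(G)G\succeq cW_G.$$

So $\mathcal L$ has spectral radius at most $1-c$. It is self-adjoint for the inner product $\operatorname{Tr}(G^{-1}MG^{-1}N)$, whose norm is comparable to the Frobenius norm. Therefore

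$$\|M\|_F\le C\|M-\mathcal L(M)\|_F\quad\text{for symmetric }M.\tag{18}$$

This also shows that $V$ exists and is unique.

**Step 3: the mean.** By (11), $T\,\mathbb E\hat\theta=m\,\mathbb E[\eta r/w]$. Test this against unit vectors and apply (15) with $a=m^{-1/2}$. In Euclidean norm, we obtain

$$T\,\mathbb E\hat\theta=m\,\mathbb E[\eta y/\omega]-(G^{-1}-T_0)\mathbb E\hat\theta_-+O(\sqrt m\,h).$$

Since $\|\mathbb E\Delta\|\le Cm^{-1/2}$ by (12), this gives

$$\|\mathbb E\hat\theta_- -\bar\theta\|+\|\mathbb E\hat\theta-\bar\theta\|\le C\sqrt m\,h.\tag{19}$$

**Step 4: the covariance.** Let $\Gamma$ and $\Gamma_-$ be the covariance matrices of $\hat\theta$ and $\hat\theta_-$. Lemma 3 gives $\|\Gamma_-\|\le C$ and $\|\Gamma_-\|_F\le\operatorname{Tr}\Gamma_-\le Cm$.

Fix any matrix $M$ with $\|M\|_F\le1$. We have $\hat\theta-\mathbb E\hat\theta=\zeta+\Delta-\mathbb E\Delta$, and the norms of $M\zeta$, $M^\top\zeta$ and $\Delta$ are $O_*(1)$. Hence $|\operatorname{Tr}(M(\Gamma-\Gamma_-))|\le C$, so $\|\Gamma-\Gamma_-\|_F\le C$.

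By (11) and exchangeability,

$$\operatorname{Tr}(MT\Gamma)=m\,\mathbb E\frac{\zeta^\top M\eta\,r}w+m\,\mathbb E\frac{\eta^\top Q_-M\eta\,r^2}{w^2}-m(\mathbb E\Delta)^\top M\,\mathbb E\frac{\eta r}w.\tag{20}$$

The last term is $O(1)$, since both mean vectors have norm $O(m^{-1/2})$.

In the first term, the numerator is $O_*(m^{-1/2})$. By (15), replacing $w$ with $\omega$ costs $O(\sqrt m\,h)$. Now $r=(y-\eta^\top\mathbb E\hat\theta_-)-\eta^\top\zeta$, and $\zeta$ is centered and independent of the first row. The first term is therefore

$$-\operatorname{Tr}\big(M(G^{-1}-T_0)\Gamma_-\big)+O(\sqrt m\,h).$$

In the second term, $\|M\eta\|=O_*(m^{-1/2})$. We make three replacements in turn, each at cost $O(\sqrt m\,h)$:

1. We replace $w$ with $\omega$, by (15).
2. We replace $Q_-$ with $G$, by (12) and (17).
3. We replace $\eta^\top GM\eta$ with $\operatorname{Tr}(UGM)$, by (13). This factor remains $O_*(m^{-1/2})$ by Jensen's inequality.

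Averaging $r^2$ over the other rows then gives $(y-\eta^\top\mathbb E\hat\theta_-)^2+\eta^\top\Gamma_-\eta$. By (10), (13) and (19), this is within $Ch$ in $L^2$ of $(y-\eta^\top\bar\theta)^2+\operatorname{Tr}(U\Gamma_-)$. The second term is therefore

$$\operatorname{Tr}\big(M(\mathcal B+\mathcal K(\Gamma_-))G\big)+O(\sqrt m\,h).$$

The left side of (20) equals $\operatorname{Tr}(MT_0\Gamma_-)+O(1)$. Taking the supremum over $M$ gives

$$\|G^{-1}\Gamma_- -(\mathcal B+\mathcal K(\Gamma_-))G\|_F\le C\sqrt m\,h.$$

Multiply on the left by $G$, subtract the equation for $V$, and apply (18) to $\Gamma_- -V$. We conclude that

$$\|\Gamma-V\|_F\le C\sqrt m\,h.\tag{21}$$

**Step 5: the ridge risk.** Put $\Sigma'=H^{-1/2}\Sigma H^{-1/2}$ and $\theta_*=H^{1/2}\beta$. Since $\Sigma'\preceq\tau^{-2}\mathbb E\eta\eta^\top$, we have $\|\Sigma'\|\le C/m$ and $\|\Sigma'\|_F\le Cm^{-1/2}$. Also $\|\theta_*\|_{\Sigma'}\le1$.

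The risk of $\hat\beta_\lambda$ is $R_\lambda=\|\hat\theta-\theta_*\|_{\Sigma'}^2=O_*(1)$. By (19) and (21),

$$\mathbb ER_\lambda=\|\mathbb E\hat\theta-\theta_*\|_{\Sigma'}^2+\operatorname{Tr}(\Sigma'\Gamma)=\bar R+O(h).$$

Deleting the first row changes $R_\lambda$ by

$$2(\hat\theta_- -\theta_*)^\top\Sigma'Q_-\eta\,\frac rw+\|\Delta\|_{\Sigma'}^2.$$

The vector $Q_-\Sigma'(\hat\theta_- -\theta_*)$ is independent of $\eta$ and has norm $O_*(m^{-1/2})$. So the change is $O_*(1/m)$, and (F1) gives $R_\lambda-\bar R=O_*(h)$.

**Step 6: removing the ridge.** Put $\varsigma=\lambda/(\lambda+s_{\min}^2)$. If $m<d$, then (7) gives $\varsigma\le\mu\sum_i1/w_i$. If $m>d$, then Lemma 2 gives $\varsigma\le\Theta\|T\|$. In both cases $\varsigma=O_*(1/m)$. Since $\Omega=\{\varsigma\le1/2\}$, we get $\mathbb P(\Omega^c)\le C_km^{-k}$.

Work on $\Omega$, in a right singular basis of $\tilde X$. Each coordinate of $\hat\beta-\hat\beta_\lambda$ is at most $2\varsigma$ times the corresponding coordinate of $\hat\beta_\lambda$ in absolute value. By Lemma 2,

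$$\|\hat\beta-\hat\beta_\lambda\|_H^2\le4\Theta\varsigma^2\big(\Lambda\|\hat\beta_\lambda\|^2+\|\tilde X\hat\beta_\lambda\|^2\big)\le4\Theta\varsigma^2(F+\|\tilde y\|^2)=O_*(1/m).$$

As $\Sigma\preceq CH/m$, this gives $(R-R_\lambda)\mathbf 1_\Omega=O_*(1/m)$, which proves the bounds for $R$. The event $\Omega$ is determined by $\tilde X$, so the conditional Jensen inequality gives the bounds for $R_{\tilde X}$. ∎

### B.3 Proof of Proposition 1

(a) By (5), $R\to R_0=\phi/(q(1-\phi))>0$ in probability. We may therefore assume $a_m\ge R_0/2$. Write $R=\|\tilde y\|^2R'$, where $R'$ depends only on $\tilde X$ and the direction of $\tilde y$. The chi-square variable $\|\tilde y\|^2$ is independent of $R'$, and its logarithm has density at most $C\sqrt m$. Given $R'$, the event $|R-a_m|<cm^{-1/2}$ confines this logarithm to an interval of length at most $C'cm^{-1/2}$. Taking $c$ small proves the claim.

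(b) Here $S_p=q(1+p)I+q^2\mathbf 1\mathbf 1^\top$. The spike contributes $O(1)$ to each trace in (5), which gives the first limit.

For the second, we use $\Sigma\succeq I$, (3) and (7):

$$\bar R+o(1)=\mathbb E[R\mathbf 1_\Omega]\ge\mathbb E\big[\mathbf 1_\Omega\operatorname{Tr}(\tilde X\tilde X^\top+\lambda)^{-1}\big]=m\,\mathbb E\frac1{\lambda+\xi_1^\top P_1\xi_1}-o(1).$$

Write the first sample as $g\mathbf 1$ plus an independent standard Gaussian vector. Then

$$\mathbb E[\xi_1^\top P_1\xi_1\mid g]=q(1+pg^2)\,\mathbb E\operatorname{Tr}P_1+q^2g^2\,\mathbb E[\mathbf 1^\top P_1\mathbf 1].$$

Interlacing gives $\operatorname{Tr}P_1\le d-m+1+m\varsigma=d-m+O_*(1)$. Lemma 2 gives $\mathbf 1^\top P_1\mathbf 1\le\Theta d\,\mathbf 1^\top H^{-1}\mathbf 1=O_*(1)$. Jensen's inequality given $g$, followed by Fatou's lemma, proves the lower bound. Finally, $\mathbb E(1+pg^2)^{-1}>(1+p)^{-1}$ by strict convexity. ∎

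### B.4 Proof of Corollary 1

For $m<d$, define

$$a=\operatorname{Tr}(\Sigma G),\quad b=\operatorname{Tr}(DG),\quad A=m\,\mathbb E[q^2/\omega_p],\quad B=m\,\mathbb E[pq/\omega_p].$$

Then $\omega_p=q^2a+pqb$, and (4) gives

$$G^{-1}=I+A\Sigma+BD,\qquad Aa+Bb=m,\qquad \bar\beta=(A+B)G\Sigma\beta.\tag{22}$$

(a) Put $p^*=B/(A+B)$, a weighted mean of $p$. By (22), $\omega_{p^*}=(1-p^*)m/(A+B)$, so $mS_{p^*}/\omega_{p^*}=A\Sigma+BD$. Hence the same $G$ and $\bar\beta$ solve the equations for the fixed ratio $p^*$.

The function $f(u)=(u-1)/(a(u-1)+b)$ is increasing and strictly concave for $u\ge1$. Since $\mathbb E[1/p]=1/\bar p$, we have

$$f(1/p^*)=A/m=\mathbb Ef(1/p)<f(1/\bar p).$$

Thus $p^*>\bar p$.

(b) Now $S_p=q\Sigma$ and $G^{-1}=I+m\Sigma/a$, so $G$ and $\bar\beta$ do not depend on $\nu$. The equation for $V$ gives

$$\operatorname{Tr}(\Sigma V)=\frac{\vartheta}{1-\vartheta}\Big(\mathbb Ey^2\cdot\mathbb E[1/q]-2\beta^\top\Sigma\bar\beta+\|\bar\beta\|_\Sigma^2\Big),$$

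where $\vartheta=\operatorname{Tr}((I-G)^2)/m$. We have $\vartheta\in(0,1)$ because $0\prec G\prec I$ and $\operatorname{Tr}(I-G)=m$. The claim follows from $\mathbb E[1/q]=\mathbb E_\nu[p/q]/\bar p>1/(1-\bar p)$, which is strict convexity of $p/(1-p)$. ∎

### B.5 Proof of Theorem 3

**The limiting risk.** We have $m/d\to\phi=\mathbb E_\nu p/\gamma<1$ in probability, and Theorem 2 applies given $m$. Since $\operatorname{Tr}G=d-m$ and $\|G\|\le1$, we get $\omega_p/d\to q(1-\phi)$ uniformly in $p$. Hence

$$A\to\frac{\phi\,\mathbb Eq}{1-\phi},\qquad B\to\frac{\phi\,\mathbb Ep}{1-\phi}.$$

As $D=(1+\delta/d)I$, equation (22) gives $\bar\beta=(\rho+o(1))v$.

Computing $\operatorname{Tr}(G^{-1}V)$ from the equation for $G$ and from the equation for $V$ shows that $\operatorname{Tr}V=m\,\mathbb E[\mathcal E_p/\omega_p]=O(1)$. The equation for $V$ then gives $\|V\|=O(1/d)$, so $\operatorname{Tr}(\Sigma V)=\operatorname{Tr}V+o(1)$. Substituting into (2) proves (6).

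**Reduction to a moment problem.** The definition of $\rho$ gives

$$(1-\rho)(\gamma+\delta\,\mathbb E_\nu[pq])=\gamma-\mathbb E_\nu p-\delta\,\mathbb E_\nu p^2.\tag{23}$$

We show that each limit in the table equals

$$\inf\{\sigma^2\mathbb EZ+\gamma\mathbb EZ^3:\ \mathbb EZ^2=1\},\tag{24}$$

where $Z$ has compact support in $(0,\infty)$ and is constant, uniform or unrestricted, respectively.

For the upper bound, fix such a $Z$ and let $\nu$ be the law of $Z\sqrt{\gamma/\delta}$. By (23), $1-\rho=O(1/\delta)$. Then (6) gives $\sqrt{\gamma\delta}\,\mathcal R_\delta(\nu)\to\sigma^2\mathbb EZ+\gamma\mathbb EZ^3$.

For the lower bound, it now suffices to consider laws $\nu=\nu_\delta$ with $\mathcal R_\delta(\nu)=O(\delta^{-1/2})$. The two terms of (6) force $|1-\rho|=O(\delta^{-3/4})$ and $\mathbb E_\nu p=O(\delta^{-1/2})$. Put $Z=p\sqrt{\delta/\gamma}$ with $p\sim\nu$. By (23), $\mathbb EZ^2\to1$. Since $(1-q\rho)^2\ge p^2-2p|1-\rho|$,

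$$\mathcal R_\delta(\nu)\ge\frac1\gamma\Big(\sigma^2\mathbb E_\nu p+\delta\,\mathbb E_\nu p^3-2|1-\rho|\,\delta\,\mathbb E_\nu p^2\Big)=\frac{\sigma^2\mathbb EZ+\gamma\mathbb EZ^3-o(1)}{\sqrt{\gamma\delta}}.$$

Rescaling $Z$ to unit second moment preserves its class and changes the objective by a factor $1+o(1)$. This proves the reduction to (24).

**Solution of the moment problem.** Write $t=\mathbb EZ\in(0,1]$.

- A constant $Z$ equals $1$ and gives $\sigma^2+\gamma$.
- For uniform $Z$, the mean $t$ ranges over $(\sqrt3/2,1]$, and symmetry gives $\mathbb EZ^3=3t-2t^3$. The objective is concave in $t$, so its infimum is the smaller endpoint value.
- For unrestricted $Z$, Cauchy–Schwarz gives $\mathbb EZ^3\ge1/t$. Equality holds for the law with mass $t^2$ at $1/t$ and the rest at $0$, which is a limit of admissible two-point laws. Minimizing $\sigma^2t+\gamma/t$ over $(0,1]$ gives the last row of the table. ∎
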